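\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\hEE}{\hat{\EE}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\gm}{\gamma}
\newcommand{\sg}{\sigma}
\newcommand{\ld}{\lambda}
\newcommand{\dt}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Note on Optimal Margin Bounds for Kernel Families\\ of Finite Pseudo-Dimension}
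\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to an absolute constant, the worst-case estimation error of classifiers with margin $\gm$ whose kernel is learned from a family of pseudo-dimension $d$. The bound of Srebro and Ben-David~\cite{sbd-06} is additive in $d$ and $1/\gm^2$, but both terms carry logarithms of the sample size. They asked whether Rademacher complexity can give an additive bound with no logarithms in the margin term. We show that it can, and that the sample complexity at accuracy $\ep$ has the exact order $(\gm^{-2}+d\ln(1/\gm))/\ep^2$. The factor $\ln(1/\gm)$ is \emph{necessary} in general and disappears for \emph{convex} families. We also obtain the optimal dependence on the empirical margin error.
\end{abstract}

\section{Introduction}

The problem of learning the kernel of a large margin classifier from a general family, such as the Gaussian kernels with unknown covariance, is motivated and formalised in~\cite{sbd-06}. For $m$ examples, margin $\gm$ and a family of pseudo-dimension $d$, that paper gives a risk bound whose complexity term is roughly $d\ln m+\gm^{-2}\ln^2m$. Its closing discussion leaves two questions open. The first is whether the Rademacher complexity of the class, once clipped at the margin, obeys an \emph{additive} bound that avoids the logarithms in the margin term. The second is whether the additive bound has the right order. Later Rademacher bounds for such families~\cite{yc-10,ld-14} are \emph{multiplicative}, with a complexity term of at least $d/\gm^2$.

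In this paper, we answer both questions. The worst-case complexity term is
\[
\gm^{-2}+d\ln(e/\gm),
\]
up to an absolute constant. The margin term therefore needs no logarithm, but a purely additive bound in $d+\gm^{-2}$ is false. More generally, for classifiers with empirical margin error at most $r$, we prove matching upper and lower bounds of order $\sqrt{r\,\Phi(r)/m}$ on the estimation error (Theorems~\ref{thm:main} and~\ref{thm:lower}), where
\begin{equation}\label{eq:phi}
\Phi(r)=\left(d+\gm^{-2}\right)\ln(e/r)+d\ln(1/\gm),\qquad r\in(0,1].
\end{equation}

Our starting point is a theorem of Hussain, Shawe-Taylor and Marchand~\cite{hsm-11}: a union of $p$ bounded classes costs only an additive $\sqrt{8\ln p/m}$ in Rademacher complexity. They study convex combinations of $p$ base kernels. There the loss has to be removed before the union can be reached, and so the extra term is multiplied by $1/\gm$. We use their theorem on a different union. We cut the family into cells of radius $\gm^2$ and take the union over the cells \emph{after} applying the loss. Inside a cell the multiplicative bound is harmless, because the radius cancels the factor $1/\gm^2$.

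\section{Detailed proof}

\subsection{Preliminaries}

Let $\Kcal$ be a family of kernels on a set $\Xcal$ with $\kappa(x,x)\le1$ for all $\kappa\in\Kcal$ and $x\in\Xcal$. For kernels bounded by $R^2$, replace $\gm$ by $\gm/R$ in the complexity terms. Writing $\phi_\kappa$ for a feature map of $\kappa$, we consider the classes
\[
\Fcal_\kappa=\{x\mapsto\langle w,\phi_\kappa(x)\rangle \mid \|w\|\le1\},\qquad
\Fcal_\Kcal=\bigcup_{\kappa\in\Kcal}\Fcal_\kappa .
\]

\begin{definition}[\cite{sbd-06}]
The pairs $(x_1,x_1'),\dots,(x_t,x_t')$ are \emph{pseudo-shattered} by $\Kcal$ if, for some thresholds $\theta_1,\dots,\theta_t$, the vector $(\II(\kappa(x_i,x_i')>\theta_i))_{i\le t}$ takes all $2^t$ values as $\kappa$ ranges over $\Kcal$. The \emph{pseudo-dimension} of $\Kcal$ is the largest such $t$.
\end{definition}

Throughout, $\Kcal$ has pseudo-dimension at most $d$, where $d\ge1$ is an integer, and $\gm\in(0,1]$. The examples $z_i=(x_i,y_i)$, $i=1,\dots,m$, are drawn independently from a distribution $\Dcal$ on $\Xcal\times\{-1,+1\}$, and $\hEE$ is the average over them. The true error, the margin error and the empirical margin error are
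\begin{gather*}
\err(f)=\EE_\Dcal[\II(yf(x)\le0)],\qquad \err^\gm(f)=\EE_\Dcal[\II(yf(x)<\gm)],\\
\herr^\gm(f)=\hEE[\II(yf(x)<\gm)].
\end{gather*}
For a loss $\psi:\Reals\to[0,1]$ we put $\psi(\Fcal)=\{(x,y)\mapsto\psi(yf(x))\mid f\in\Fcal\}$. An example is the clipped hinge function $\Acal^\gm(s)=\min(1,[1-s/\gm]_+)$, where $[s]_+=\max(s,0)$.

\begin{definition}[Rademacher complexity]
Let $\sg$ be uniform on $\{\pm1\}^m$. The empirical and the true Rademacher complexity of a class $\Gcal$ are
\[
\hat R_m(\Gcal)=\EE_\sg\sup_{g\in\Gcal}\frac2m\sum_{i=1}^m\sg_ig(z_i),\qquad R_m(\Gcal)=\EE\,\hat R_m(\Gcal).
\]
\end{definition}

On a fixed sample, $K$ and $K'$ denote the kernel matrices of $\kappa$ and $\kappa'$. We measure distance by the normalised Frobenius norm
\[
\rho(\kappa,\kappa')=\|K-K'\|_F/m .
\]
The letters $C$ and $c$ denote positive absolute constants that may change from line to line. As usual, suprema are assumed to be measurable.

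\subsection{Rademacher complexity bound for kernel families}

We first collect the results that we need. The central one is the following.

\begin{theorem}[\cite{hsm-11}]\label{thm:union}
If $\Gcal_1,\dots,\Gcal_p$ are classes of $[0,1]$-valued functions, then on every sample
\[
\hat R_m\Big(\bigcup_{j=1}^p\Gcal_j\Big)\le\max_{1\le j\le p}\hat R_m(\Gcal_j)+\sqrt{\frac{8\ln p}{m}} .
\]
\end{theorem}

Its proof rests on a consequence of Jensen's inequality that we will also use directly: for any random variables $X_1,\dots,X_p$,
\begin{equation}\label{eq:max}
\EE\max_jX_j\le\ln\sum_j\EE\,e^{X_j}.
\end{equation}

\begin{theorem}[Contraction, see \cite{mz-03}]\label{thm:lip}
If $\psi$ is $L$-Lipschitz, then $\hat R_m(\psi(\Fcal))\le L\hat R_m(\Fcal)$.
\end{theorem}

\begin{theorem}[Hanson--Wright, see \cite{rv-13}]\label{thm:hw}
There is an absolute constant $c_0\in(0,1]$ such that $\EE_\sg\exp(\sg^\top B\sg)\le2$ for every symmetric matrix $B$ with zero diagonal and $\|B\|_F\le c_0$.
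\end{theorem}

\begin{theorem}[\cite{h-95}]\label{thm:haussler}
Let $P$ be a probability measure and $\ep\in(0,1]$. In a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, any subset whose pairwise $L_1(P)$ distances exceed $\ep$ has at most $e(d+1)(2e/\ep)^d$ elements.
\end{theorem}

We apply this to the functions $(\kappa+1)/2$, with $P$ uniform on the $m^2$ pairs of sample points. If $\rho(\kappa,\kappa')>\ep$, their $L_1(P)$ distance exceeds $\ep^2/4$. A maximal $\ep$-separated subset $\Ncal_\ep$ of $(\Kcal,\rho)$ is therefore an $\ep$-net with
\begin{equation}\label{eq:net}
\ln|\Ncal_\ep|\le\ln\left[e(d+1)(8e/\ep^2)^d\right]\le6d\ln(e/\ep),\qquad\ep\in(0,1].
\end{equation}
The next lemma is the standard chaining argument, in a form that we can use twice.

\begin{lemma}\label{lem:chain}
Fix a sample, and let $X(\kappa)$ be a function of $\sg$ and $K$ that is continuous in $K$. Suppose that $a,b>0$ satisfy
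\[
\EE_\sg\exp\left(\frac{X(\kappa)-X(\kappa')}{b\,\omega}\right)\le e^a
\qquad\text{whenever }\omega>0\text{ and }\rho(\kappa,\kappa')\le\omega .
\]
Then, for all $\ep\in(0,1]$,
\[
\EE_\sg\sup_{\rho(\kappa,\kappa')\le\ep}\big(X(\kappa)-X(\kappa')\big)\le Cb\,\ep\,\big(a+d\ln(e/\ep)\big).
\]
\end{lemma}
\begin{proof}
Let $\ep_l=2^{-l}\ep$, and let $\pi_l\kappa$ be a point of $\Ncal_{\ep_l}$ nearest to $\kappa$. By continuity,
\begin{eqnarray*}
X(\kappa)-X(\kappa')&=&X(\pi_0\kappa)-X(\pi_0\kappa')+\sum_{l\ge1}\big(X(\pi_l\kappa)-X(\pi_{l-1}\kappa)\big)\\
&&+\ \sum_{l\ge1}\big(X(\pi_{l-1}\kappa')-X(\pi_l\kappa')\big).
\end{eqnarray*}
Each difference at level $l\ge0$ involves two kernels at distance at most $3\ep_l$, and by~\eqref{eq:net} it ranges over at most $\exp(12d\ln(e/\ep_l))$ pairs. By~\eqref{eq:max}, its expected maximum is at most $3b\ep_l(a+12d\ln(e/\ep_l))$. Summing over $l$ gives the result.
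\end{proof}

We can now answer the first question. The leading term below is exactly the usual bound for a single kernel.

\begin{theorem}\label{thm:rad}
Let $\psi:\Reals\to[0,1]$ be $(1/\gm)$-Lipschitz, for instance $\psi=\Acal^\gm$. Then on every sample
\[
\hat R_m(\psi(\Fcal_\Kcal))\le\frac{2}{\gm\sqrt m}+C\sqrt{\frac{d\ln(e/\gm)}{m}} .
\]
\end{theorem}
\begin{proof}
Write $\Ncal_{\gm^2}=\{\kappa_1,\dots,\kappa_p\}$. The cells $\Kcal_j=\{\kappa\in\Kcal\mid\rho(\kappa,\kappa_j)\le\gm^2\}$ cover $\Kcal$. As in~\cite{yc-10}, consider the chaos $X(\kappa)=\sum_{i\ne i'}\sg_i\sg_{i'}\kappa(x_i,x_{i'})$, for which
\begin{equation}\label{eq:chaos}
\sup_{f\in\Fcal_\kappa}\sum_{i=1}^m\sg_if(x_i)=\sqrt{\sg^\top K\sg}\le\sqrt{m+X(\kappa)} .
\end{equation}
By Theorem~\ref{thm:hw}, Lemma~\ref{lem:chain} applies to $X$ with $a=1$ and $b=m/c_0$. Since $\EE_\sg X(\kappa_j)=0$, it gives
\begin{equation}\label{eq:cell}
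\EE_\sg\sup_{\kappa\in\Kcal_j}X(\kappa)\le Cm\gm^2d\ln(e/\gm).
\end{equation}
Hence,
\begin{eqnarray*}
\hat R_m(\psi(\Fcal_\Kcal))&\le&\max_j\hat R_m(\psi(\Fcal_{\Kcal_j}))+\sqrt{\frac{8\ln p}{m}}\\
&\le&\frac1\gm\max_j\hat R_m(\Fcal_{\Kcal_j})+\sqrt{\frac{8\ln p}{m}}\\
&\le&\frac{2}{\gm m}\sqrt{m+Cm\gm^2d\ln(e/\gm)}+\sqrt{\frac{8\ln p}{m}}\\
&\le&\frac{2}{\gm\sqrt m}+C\sqrt{\frac{d\ln(e/\gm)}{m}}\, .
\end{eqnarray*}
Here the first line is Theorem~\ref{thm:union} and the second is Theorem~\ref{thm:lip}. The third combines~\eqref{eq:chaos}, Jensen's inequality and~\eqref{eq:cell}. The last uses~\eqref{eq:net} and the subadditivity of the square root.
\end{proof}

For a convex family we can build the cells from the semidefinite order $\preceq$ instead of $\rho$, and the remaining logarithm disappears.

\begin{theorem}\label{thm:convex}
If $\Kcal$ is convex and $\psi$ is as in Theorem~\ref{thm:rad}, then on every sample
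\[
\hat R_m(\psi(\Fcal_\Kcal))\le\frac{2\sqrt2}{\gm\sqrt m}+\sqrt{\frac{15d}{m}} .
\]
\end{theorem}
\begin{proof}
The kernel matrices form a bounded convex set $S$. Let $n$ be its dimension; we may assume $n\ge1$. Some $n$ matrix entries map $S$ onto a subset of $\Reals^n$ with non-empty interior. An interior point provides thresholds that pseudo-shatter these entries, so $n\le d$.

We take volumes in the affine hull of $S$ and use an averaging argument of Stein~\cite{s-56}. Since $(K+S)/2\subseteq S$ for $K\in S$,
\[
\int_S\mathrm{vol}\big(S\cap(2A-S)\big)\,dA=\int_S\mathrm{vol}\big((K+S)/2\big)\,dK=2^{-n}\mathrm{vol}(S)^2 .
\]
So for some $A\in S$ the symmetric convex set $U=(S-A)\cap(A-S)$ has volume at least $2^{-n}\mathrm{vol}(S)$. Take a maximal collection $K_1,\dots,K_p\in S$ for which the sets $K_j+U/2$ are disjoint. These sets lie in $(3S-A)/2$, so comparing volumes gives $p\le6^n$.

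By maximality, every $K\in S$ satisfies $K-K_j\in U\subseteq A-S$ for some $j$, and then $K\preceq K_j+A$. The cells $\Kcal_j=\{\kappa\in\Kcal\mid K\preceq K_j+A\}$ thus cover $\Kcal$, and
\[
\hat R_m(\Fcal_{\Kcal_j})\le\frac2m\,\EE_\sg\sqrt{\sg^\top(K_j+A)\sg}\le\frac{2\sqrt2}{\sqrt m}.
\]
Theorems~\ref{thm:union} and~\ref{thm:lip} finish the proof, since $8\ln6\le15$.
\end{proof}

\subsection{Risk bound in terms of the margin error}

Theorem~\ref{thm:rad} does not benefit from a small empirical margin error, because contraction discards this information. We therefore repeat the argument with a different process $X(\kappa)$, obtained by Gaussian smoothing. We will need the following form of Talagrand's inequality, which is Theorem~2.1 of~\cite{bbm-05} with $\alpha=1$, written in our normalisation.

\begin{theorem}[\cite{bbm-05}]\label{thm:bbm}
Let $\Gcal$ be a class of $[0,1]$-valued functions of variance at most $r$, and let $t>0$. With probability at least $1-e^{-t}$,
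\[
\sup_{g\in\Gcal}\big(\EE_\Dcal[g]-\hEE[g]\big)\le2R_m(\Gcal)+\sqrt{\frac{2rt}{m}}+\frac{4t}{3m}.
\]
\end{theorem}

Fix $r\in(0,1]$, write $\Phi=\Phi(r)$ as in~\eqref{eq:phi}, and set
\[
\tau=\frac{1}{6\sqrt\Phi},\qquad\ld=\sqrt{\frac{\Phi}{rm}},\qquad\Lambda=\ld^2m=\frac\Phi r\ge2 .
\]
Let $\ell$ be a smooth non-increasing function that equals $1$ on $(-\infty,\gm/3]$, equals $0$ on $[2\gm/3,\infty)$ and satisfies $|\ell'|\le6/\gm$. With $\xi$ a standard Gaussian variable, define
\[
\psi_0(s)=\EE\,\ell(s+\tau\xi).
\]
The next lemma bounds an offset Rademacher average (compare~\cite{lrs-15}) of this loss.

\begin{lemma}\label{lem:smooth}
On every sample,
\[
\EE_\sg\Big[\sup_{f\in\Fcal_\Kcal}\ \ld\sum_{i=1}^m(\sg_i-\ld)\,\psi_0(y_if(x_i))\Big]_+\le C\Phi .
\]
\end{lemma}
\begin{proof}
For $u\in\Reals^m$ and a positive semidefinite matrix $M$ with unit diagonal, let
\[
H(u)=\ld\sum_{i=1}^m(\sg_i-\ld)\ell(u_i),\qquad Z(M)=\ln\EE_{u\sim N(0,\tau^2M)}\,e^{H(u)} .
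\]
Let $K^\circ$ have entries $y_iy_j\kappa(x_i,x_j)$ off the diagonal and $1$ on the diagonal. This matrix is positive semidefinite because $\kappa(x_i,x_i)\le1$. We put $X(\kappa)=Z(K^\circ)$, which is continuous in $K$.

\emph{Step 1: reduction to $X$.} This step is the Gaussian shift used in the PAC-Bayes margin bound of~\cite{lst-02}. Let $f\in\Fcal_\kappa$ and $v=(y_if(x_i))_{i\le m}$. The Cauchy--Schwarz inequality in feature space gives $vv^\top\preceq K^\circ$, so $v=(K^\circ)^{1/2}w$ for some $w\in\Reals^m$ with $\|w\|\le1$. Write $u=\tau(K^\circ)^{1/2}g$, where $g$ is a standard Gaussian vector. Shifting $g$ by $w/\tau$ and applying Jensen's inequality, we get
\begin{eqnarray*}
X(\kappa)&=&\ln\EE_g\exp\left(H(u+v)-\frac{\langle w,g\rangle}{\tau}-\frac{\|w\|^2}{2\tau^2}\right)\\
&\ge&\ld\sum_{i=1}^m(\sg_i-\ld)\psi_0(v_i)-18\Phi ,
\end{eqnarray*}
since each $u_i$ has variance $\tau^2$. It thus suffices to prove $\EE_\sg[\sup_\kappa X(\kappa)]_+\le C\Phi$.

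\emph{Step 2: a single matrix.} For every $u$, the inequalities $\cosh s\le e^{s^2/2}$ and $\ell^2\le\ell$ give
\begin{equation}\label{eq:H}
\EE_\sg\,e^{2H(u)}\le\exp\Big(2\ld^2\sum_i\ell(u_i)^2-2\ld^2\sum_i\ell(u_i)\Big)\le1 .
\end{equation}
In particular, $\EE_\sg e^{Z(M)}\le1$. Jensen's inequality also gives $Z(M)\ge\ld\psi_0(0)\sum_i(\sg_i-\ld)$, so that for every $M$
\begin{equation}\label{eq:W}
-Z(M)\le W:=\ld\Big|\sum_i\sg_i\Big|+\Lambda,\qquad\text{where}\quad\EE_\sg e^W\le2e^{3\Lambda/2}.
\end{equation}

\emph{Step 3: increments.} Let $\rho(\kappa,\kappa')\le\omega$. The matrix $\Delta=K^\circ-(K')^\circ$ has zero diagonal and $\|\Delta\|_F\le m\omega$. For $t\in[0,1]$ let $M_t=(K')^\circ+t\Delta$, and let $\EE_t$ be the expectation over $u\sim N(0,\tau^2M_t)$. The Gaussian interpolation formula \cite[Section~7.2]{v-18} states that
\[
\frac{d}{dt}\EE_tF=\frac{\tau^2}{2}\sum_{i,j}\Delta_{ij}\,\EE_t\,\partial_i\partial_jF
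\]
for smooth $F$ with bounded derivatives. We take $F=e^H$. Only the terms with $i\ne j$ contribute, and for these $\partial_i\partial_je^H=e^H\,\partial_iH\,\partial_jH$. Hence,
\begin{equation}\label{eq:interp}
\frac{d}{dt}Z(M_t)=\frac{\EE_t[Qe^H]}{\EE_t[e^H]},\qquad Q=(\sg-\ld\one)^\top B\,(\sg-\ld\one),
\end{equation}
where $\one$ is the all-ones vector and $B_{ij}=\frac12\tau^2\ld^2\Delta_{ij}\ell'(u_i)\ell'(u_j)$. The matrix $B$ depends on $u$ but not on $\sg$. It has zero diagonal, and
\[
\|B\|_F\le\frac{18\tau^2\ld^2m\omega}{\gm^2}=\frac{\omega}{2r\gm^2}.
\]
Set $\mu=c_0r\gm^2/(2\omega)$, so that $\|4\mu B\|_F\le c_0\le1$. Then $2\mu\ld^2\one^\top B\one\le\Lambda/2$ and $\|8\mu\ld B\one\|^2\le4\Lambda$. Expanding $Q$ and using the Cauchy--Schwarz inequality and Theorem~\ref{thm:hw}, we obtain for every $u$
\begin{eqnarray*}
\EE_\sg\,e^{2\mu Q}&\le&e^{\Lambda/2}\left(\EE_\sg e^{4\mu\sg^\top B\sg}\right)^{1/2}\left(\EE_\sg e^{-8\mu\ld\one^\top B\sg}\right)^{1/2}\\
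&\le&e^{\Lambda/2}\cdot\sqrt2\cdot e^{\Lambda}\ \le\ e^{2\Lambda}.
\end{eqnarray*}
With~\eqref{eq:H} and Cauchy--Schwarz, this gives $\EE_\sg e^{H+\mu Q}\le e^\Lambda$. So $V=\int_0^1\EE_te^{H+\mu Q}\,dt$ satisfies $\EE_\sg V\le e^\Lambda$.

We now apply Jensen's inequality to~\eqref{eq:interp}, first under the probability measure tilted by $e^H$ and then to the integral over $t$. Using~\eqref{eq:W},
\[
\mu\big(X(\kappa)-X(\kappa')\big)\le\int_0^1\left(\ln\EE_te^{H+\mu Q}-Z(M_t)\right)dt\le\ln V+W .
\]
One more use of Cauchy--Schwarz yields
\[
\EE_\sg\exp\Big(\frac\mu2\big(X(\kappa)-X(\kappa')\big)\Big)\le\left(\EE_\sg V\cdot\EE_\sg e^W\right)^{1/2}\le e^{2\Lambda}.
\]
Thus Lemma~\ref{lem:chain} applies with $a=2\Phi/r$ and $b=4/(c_0r\gm^2)$.

\emph{Step 4: the union over cells.} Take $\ep=r^2\gm^2$, and note that $d\ln(e/\ep)\le2\Phi$. Then
\begin{eqnarray*}
\EE_\sg\Big[\sup_\kappa X(\kappa)\Big]_+&\le&\EE_\sg\Big[\max_{\kappa\in\Ncal_\ep}X(\kappa)\Big]_++\EE_\sg\sup_{\rho(\kappa,\kappa')\le\ep}\big(X(\kappa)-X(\kappa')\big)\\
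&\le&\ln(1+|\Ncal_\ep|)+Cr\left(\frac{2\Phi}{r}+2\Phi\right)\\
&\le&C\Phi ,
\end{eqnarray*}
where the second line uses~\eqref{eq:max}, Step~2 and Lemma~\ref{lem:chain}, and the third uses~\eqref{eq:net}.
\end{proof}

The loss $\psi_0$ has Gaussian tails, so it does not lie between the two indicator losses. Following an idea of~\cite{ls-25}, we treat the tails as a separate loss with a small Lipschitz constant.

\begin{lemma}\label{lem:local}
There is a loss $\psi$, depending only on $d$, $\gm$ and $r$, such that $\II(s\le0)\le\psi(s)\le\II(s<\gm)$ and, on every sample,
\[
\EE_\sg\Big[\sup_{f\in\Fcal_\Kcal}\sum_{i=1}^m(\sg_i-\ld)\,\psi(y_if(x_i))\Big]_+\le C\sqrt{rm\Phi}.
\]
\end{lemma}
\begin{proof}
Let $\eta=e^{-2\gm^2\Phi}$. Then $\Pr(\tau\xi\ge\gm/3)\le\eta\le(r/e)^2\le r/7$. It follows that $\psi_0(0)\ge1-\eta$, that $\psi_0(\gm)\le\eta$, and that $|\psi_0'|\le6\eta/\gm$ outside $(0,\gm)$. Let $\bar s$ be the point of $[0,\gm]$ nearest to $s$, and define
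\[
\alpha=\psi_0(0)-\psi_0(\gm)\ge\frac12,\qquad\psi(s)=\frac{\psi_0(\bar s)-\psi_0(\gm)}{\alpha},\qquad\chi=\frac{\psi_0-\alpha\psi}{2\eta}.
\]
Since $\psi_0$ is non-increasing, $\psi$ lies between the two indicators. The function $\chi$ takes values in $[0,1]$, is constant on $[0,\gm]$, and is $(3/\gm)$-Lipschitz. With $v_i=y_if(x_i)$,
\[
\alpha\sum_i(\sg_i-\ld)\psi(v_i)\le\sum_i(\sg_i-\ld)\psi_0(v_i)+2\eta\sum_i(-\sg_i)\chi(v_i)+2\eta\ld m .
\]
We take the supremum over $f$, the positive part and the expectation of each term on the right. By Lemma~\ref{lem:smooth}, the first contributes at most $C\Phi/\ld=C\sqrt{rm\Phi}$. The second contributes $\eta m\hat R_m(\chi(\Fcal_\Kcal)\cup\{0\})$. By Theorem~\ref{thm:union} with $p=2$ and Theorem~\ref{thm:rad} at margin $\gm/3$, this is at most $Cr\sqrt{m\Phi(1)}\le C\sqrt{rm\Phi}$. The third is at most $r\ld m=\sqrt{rm\Phi}$.
\end{proof}

These lemmas, together with the localisation method of~\cite{bbm-05}, give our risk bound.

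\begin{theorem}\label{thm:main}
Fix $\gm\in(0,1]$ and $\dt\in(0,1)$, and let $\Kcal$ have pseudo-dimension at most $d$. With probability at least $1-\dt$, for all $r\in(0,1]$ and all $f\in\Fcal_\Kcal$ with $\herr^\gm(f)\le r$,
\[
\err(f)\le\herr^\gm(f)+C\left(\sqrt{\frac{r\,\big(\Phi(r)+\ln(1/\dt)\big)}{m}}+\frac{\Phi(r)+\ln(1/\dt)}{m}\right).
\]
\end{theorem}
\begin{proof}
Let $T(r)=\Phi(r)+\ln(1/\dt)$, which is decreasing in $r$. Call $r\in\{1,\frac12,\frac14,\dots\}$ \emph{admissible} if $T(r)\le c_1rm$, where $c_1\le1/16$ is an absolute constant chosen below.

Fix an admissible $r$, so that $\ld\le1/4$. With $\psi$ from Lemma~\ref{lem:local}, let
\[
\Gcal=\{\theta g\mid\theta\in[0,1],\ g\in\psi(\Fcal_\Kcal),\ \EE_\Dcal[\theta g]\le r\}.
\]
Every $h\in\Gcal$ satisfies
\[
\sum_i\sg_ih(z_i)\le\Big[\sup_{f\in\Fcal_\Kcal}\sum_i(\sg_i-\ld)\psi(y_if(x_i))\Big]_++\ld m\,\hEE[h],
\]
and symmetrisation gives $\EE\sup_{h\in\Gcal}\hEE[h]\le r+R_m(\Gcal)$. By Lemma~\ref{lem:local},
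\[
R_m(\Gcal)\le C\sqrt{r\Phi(r)/m}+2\ld\big(r+R_m(\Gcal)\big),
\]
and therefore $R_m(\Gcal)\le C\sqrt{r\Phi(r)/m}$. The functions in $\Gcal$ have variance at most $r$, so we may apply Theorem~\ref{thm:bbm} with $t=\ln(2/(r\dt))\le T(r)\le rm$. With probability at least $1-r\dt/2$,
\begin{equation}\label{eq:dev}
\sup_{h\in\Gcal}\big(\EE_\Dcal[h]-\hEE[h]\big)\le\beta_r:=C_1\sqrt{rT(r)/m},
\end{equation}
where $C_1$ does not depend on $c_1$. We choose $c_1\le1/(4C_1^2)$, so that $\beta_r\le r/2$. With probability at least $1-\dt$, inequality~\eqref{eq:dev} holds for all admissible $r$ at once, and we work on this event.

Let $r$ be admissible, let $g(x,y)=\psi(yf(x))$, and suppose that $r=1$ or $\herr^\gm(f)\le r/2$. We claim that $\EE_\Dcal[g]\le r$. This is clear for $r=1$. Otherwise, if the claim failed, then $\theta=r/\EE_\Dcal[g]<1$ would give $\theta g\in\Gcal$ and $\EE_\Dcal[\theta g]-\hEE[\theta g]\ge r-\theta r/2>r/2$, contradicting~\eqref{eq:dev}. So $g\in\Gcal$, and
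\begin{equation}\label{eq:adm}
\err(f)\le\EE_\Dcal[g]\le\hEE[g]+\beta_r\le\herr^\gm(f)+\beta_r .
\end{equation}

Finally, let $r\in(0,1]$ be arbitrary and $\herr^\gm(f)\le r$. If $T(r)>c_1m$, the theorem is trivial. If not, let $r_0=\max(2r,T(r)/(c_1m))$, and let $r'$ be the smallest power of $1/2$ that is at least $\min(r_0,1)$. Then $r\le r'\le2r_0$ and $T(r')\le T(r)\le c_1r'm$, so $r'$ is admissible. Moreover, $r'=1$ or $r'\ge2r$. Thus~\eqref{eq:adm} applies to $r'$, and $\beta_{r'}\le C_1\sqrt{2r_0T(r)/m}$ has the required form.
\end{proof}

Write $D=d+\gm^{-2}$ and suppose $m\ge D$. Taking $r=D/m$ shows that every $f$ with $\herr^\gm(f)=0$ satisfies
\begin{equation}\label{eq:zero}
\err(f)\le C\,\frac{D\ln(em/D)+d\ln(1/\gm)+\ln(1/\dt)}{m}.
\end{equation}

\subsection{Matching lower bounds}

We say that $\Fcal_\Kcal$ \emph{$\gm$-shatters} a finite set if every $\{\pm\gm\}$-valued function on that set is the restriction of a member of $\Fcal_\Kcal$. The following random construction accounts for the term $d\ln(1/\gm)$. It is similar in spirit to the lower bound of~\cite{ea-07} for $k$-fold unions of concepts.

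\begin{theorem}\label{thm:shatter}
For all $d\ge1$ and $\gm\le1/4$ there is a family $\Kcal$ of $\{0,1\}$-valued kernels, of pseudo-dimension at most $d$, such that $\Fcal_\Kcal$ $\gm$-shatters a set of at least $(d/6)\log_2(1/\gm)$ points.
\end{theorem}
\begin{proof}
Let $k=\lfloor1/(2\gm^2)\rfloor\ge\max(8,1/\gm)$ and $n=\lfloor(d/3)\log_2k\rfloor\ge(d/6)\log_2(1/\gm)$. Take $\Xcal=\{1,\dots,n\}$. For each $y\in\{\pm1\}^n$ and $i\in\Xcal$, draw a colour $c_y(i)$ independently and uniformly from $\{1,\dots,k\}$. Let $e_{\pm1,1},\dots,e_{\pm1,k}$ be an orthonormal basis of $\Reals^{2k}$, and let $\kappa_y$ be the kernel with feature map
\[
\phi_y(i)=e_{y_i,c_y(i)} .
\]
The vector $w=\gm\sum_{j=1}^k(e_{+1,j}-e_{-1,j})$ has $\|w\|^2=2k\gm^2\le1$ and $\langle w,\phi_y(i)\rangle=\gm y_i$. So the family $\Kcal=\{\kappa_y\}$ gives a class that $\gm$-shatters $\Xcal$, whatever the colours.

Suppose that $\Kcal$ pseudo-shatters $d+1$ pairs. Then every $\{0,1\}$-pattern on these pairs is attained by some $\kappa_y$. Each $\kappa_y$ is the indicator of an equivalence relation, so it cannot vanish on exactly one edge of a cycle (counting loops and double edges as cycles). The pairs therefore form a forest. Moreover, the $d+1$ patterns with exactly one zero are attained by $d+1$ distinct vectors $y$.

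For a fixed $y$, the probability that $\kappa_y$ equals $1$ on $d$ given edges of a forest is at most $k^{-d}$, and these events are independent for distinct $y$. A union bound over the forest and the $d+1$ vectors shows that the pseudo-dimension exceeds $d$ with probability at most
\[
\left(n^2\,2^n\,k^{-d}\right)^{d+1}<\left(8^nk^{-d}\right)^{d+1}\le1 .
\]
Hence some choice of colours gives pseudo-dimension at most $d$.
\end{proof}

The single kernel $\II(x=x')$ $\gm$-shatters $\lfloor\gm^{-2}\rfloor$ points. The better of the two families thus $\gm$-shatters at least $c\,\Phi(1)$ points, and this answers the second question.

\begin{corollary}\label{cor:sample}
Let $d\ge1$, $\gm\le1/4$ and $\ep<1/64$. Consider learners that, for every distribution, return with probability at least $0.99$ a classifier of error at most $\inf_{f\in\Fcal_\Kcal}\err^\gm(f)+\ep$. In the worst case over families $\Kcal$ of pseudo-dimension at most $d$, the sample complexity of the best such learner is
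\[
\Theta\left(\frac{\gm^{-2}+d\ln(1/\gm)}{\ep^2}\right).
\]
\end{corollary}
\begin{proof}
For the upper bound, minimise $\herr^\gm$ over $\Fcal_\Kcal$. Apply Theorem~\ref{thm:main} with $r=1$ to the minimiser, and Hoeffding's inequality to a fixed $f$ whose margin error is within $\ep/3$ of the infimum.

For the lower bound, take distributions supported on a $\gm$-shattered set of $n\ge c\,\Phi(1)$ points. For these, $\inf_f\err^\gm(f)$ is the Bayes error, so the learner agnostically learns a class of VC dimension $n$. This requires $n/(320\ep^2)$ examples when $\ep$ and the failure probability are below $1/64$ \cite[Theorem~5.2]{ab-99}.
\end{proof}

It remains to show that the dependence on $r$ is also optimal. For a single kernel this was done in~\cite{gkl-20}. We use a reverse Chernoff bound.

\begin{theorem}[\cite{ky-15}]\label{thm:rev}
Let $Y$ be binomial with $m$ trials and success probability $\nu\le1/2$. If $\ep\in(0,1/2]$ and $\ep^2\nu m\ge3$, then $\Pr(Y\le(1-\ep)\nu m)\ge\exp(-9\ep^2\nu m)$.
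\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $\gm\le1/4$. In each of the following cases there are a family $\Kcal$ of pseudo-dimension at most $d$ and a distribution such that, with probability at least $1/2$, some $f\in\Fcal_\Kcal$ has the stated properties.
\begin{enumerate}
\item[(i)] If $r\in(0,1]$ and $m\ge C\Phi(r)/r$, then $\herr^\gm(f)\le r$ and
\[
\err(f)\ge\herr^\gm(f)+c\sqrt{r\Phi(r)/m}.
\]
\item[(ii)] If $m\ge C\Phi(1)$, then $\herr^\gm(f)=0$ and $\err(f)\ge c\,\Phi(D/m)/m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Call a pair of positive integers $(n,q)$ \emph{feasible} if there are a family of pseudo-dimension at most $d$ and points $x_0,\dots,x_{8nq}$ with the following property: for every set $S\subseteq\{1,\dots,8nq\}$ of size $n$, some $f_S\in\Fcal_\Kcal$ equals $-\gm$ at the points indexed by $S$ and $\gm$ at all the others. We have three sources of feasible pairs.
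\begin{enumerate}
\item[(a)] $n=\lfloor1/(16\gm^2)\rfloor$ and any $q$. Use the single feature map $\phi(x_i)=(1,e_i)/\sqrt2$ and $w=\sqrt2\gm\,(1,-2\sum_{i\in S}e_i)$, for which $\|w\|^2=2\gm^2(1+4n)\le1$.
\item[(b)] $n=d$ and any $q$. Use the feature maps $\phi_S(x_i)=(1,\II(i\in S))/\sqrt2$ and $w=\sqrt2\gm\,(1,-2)$. The kernel is $1$ on pairs inside $S$ and $1/2$ on all other pairs. If $t$ pairs are pseudo-shattered, the patterns with one low value show that each pair has an endpoint belonging to no other pair. The pattern with no low value then forces $t\le|S|=d$.
\item[(c)] Any $(n,q)$ with $8nq+1\le(d/6)\log_2(1/\gm)$, by Theorem~\ref{thm:shatter}.
\end{enumerate}

Given a feasible pair, label every point $+1$, put mass $\nu\le1/(8nq)$ on each of $x_1,\dots,x_{8nq}$, and put the remaining mass on $x_0$. Call $x_i$, $i\ge1$, \emph{light} if the number of its occurrences in the sample is at most some threshold. We will choose the threshold so that this has probability at least $1/q$. The number $N$ of light points then has $\EE N\ge8n$. Multinomial counts are negatively associated~\cite{jp-83}, so $\mathrm{Var}\,N\le\EE N$. By Chebyshev's inequality, $\Pr(N<\EE N/2)\le4/\EE N\le1/2$. With probability at least $1/2$ we can therefore take $f=f_S$, where $S$ indexes $n$ light points. This function has $\err(f)=n\nu$.

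(i) Let $q_0=\lceil e^{27}\rceil$. Replacing $r$ by $\min(r,1/(8q_0))$ changes $r$ and $\Phi(r)$ by at most constant factors, so we may assume $r\le1/(8q_0)$ and $\Phi(r)\le rm$. Let $C_2$ be a large absolute constant. If $d\ln(1/\gm)\le C_2D\ln(e/r)$, take the larger $n$ of (a) and (b), so that $cD\le n\le D$, and take $q=\lfloor1/(8r)\rfloor$. Otherwise $d\ln(1/\gm)>C_2$, and we take $q=q_0$ and the largest $n$ allowed by (c). In both cases,
\[
q_0\le q\le\frac1{8r}\qquad\text{and}\qquad c\,\Phi(r)\le n\ln q\le\Phi(r).
\]
Put $\nu=r/n$ and $\ep=\sqrt{n\ln q/(9rm)}\le1/3$, and use the threshold $(1-\ep)\nu m$. Since $9\ep^2\nu m=\ln q\ge27$, Theorem~\ref{thm:rev} shows that each point is light with probability at least $1/q$. Then $\err(f)=r$ and $\herr^\gm(f)\le r-\ep r$, where $\ep r\ge c\sqrt{r\Phi(r)/m}$.

(ii) Make the same case distinction with $r=D/m$, but in the first case take $q=\lfloor\sqrt{m/(4D)}\rfloor$. Since $m\ge C\Phi(1)$, both cases give $4nq\ln q\le m$ and $n\ln q\ge c\,\Phi(D/m)$. Put $\nu=\ln q/(2m)$ and use the threshold $0$. Each point is light with probability $(1-\nu)^m\ge e^{-2\nu m}=1/q$. Then $\herr^\gm(f)=0$ and $\err(f)=n\ln q/(2m)$.
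\end{proof}

\section{Discussion}

In our notation, Theorem~2 of~\cite{sbd-06} bounds $\err(f)-\herr^\gm(f)$ by
\[
\sqrt{\frac8m\left(2+d\log\frac{128em^3}{\gm^2d}+\frac{256}{\gm^2}\log\frac{\gm em}{8}\log\frac{128m}{\gm^2}+\log\frac1\dt\right)}.
\]
To our knowledge this was the best additive bound for general families, and the same logarithms appear in its multi-task extension~\cite{pbd-15}. Theorem~\ref{thm:main} with $r=1$ replaces it by
\[
C\sqrt{\frac{\gm^{-2}+d\ln(e/\gm)+\ln(1/\dt)}{m}}\, .
\]
Both logarithms have left the margin term, and the logarithm multiplying $d$ no longer involves the sample size. Since $\ln(e/\gm)\le\gm^{-2}$, this also improves the order of the Rademacher chaos bounds of~\cite{yc-10,ld-14}. Corollary~\ref{cor:sample} shows that no learning algorithm does better in terms of $d$ and $\gm$.

For a single kernel, Theorem~\ref{thm:main} reduces to the tight bound of Larsen and Schalburg~\cite{ls-25}, stated here for a fixed margin. Theorem~\ref{thm:lower} shows that the extension to kernel families is tight at every level $r$ of the margin error, including the separable case~\eqref{eq:zero}. Unlike Corollary~\ref{cor:sample}, that theorem concerns bounds that hold for all large margin classifiers at once, and a particular algorithm may do better when $r$ is small. We have not optimised any constants.

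Two families studied in~\cite{sbd-06} illustrate the results. The bounded kernels that are linear combinations of $p$ base kernels, with coefficients of either sign, form a convex family with $d\le p$. Theorem~\ref{thm:convex} gives them the purely additive complexity $p+\gm^{-2}$. This is consistent with the multiplicative bounds of~\cite{cmr-10,hsm-11} for convex combinations, which depend on $\ln p$ rather than on $p$. The Gaussian kernels on $\Reals^n$ with a learned covariance matrix have $d\le n(n+1)/2$, so their complexity is at most of order $\gm^{-2}+n^2\ln(e/\gm)$. We do not know whether this particular family needs the factor $\ln(1/\gm)$. By Theorem~\ref{thm:shatter}, any argument that removes it must use more than the pseudo-dimension.

\begin{thebibliography}{99}

\bibitem{ab-99} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

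\bibitem{bbm-05} P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33(4):1497--1537, 2005.

\bibitem{cmr-10} C.~Cortes, M.~Mohri, and A.~Rostamizadeh. Generalization bounds for learning kernels. In \emph{ICML}, 2010.

\bibitem{ea-07} D.~Eisenstat and D.~Angluin. The VC dimension of $k$-fold union. \emph{Information Processing Letters}, 101(5):181--184, 2007.

\bibitem{gkl-20} A.~Gr{\o}nlund, L.~Kamma, and K.~G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In \emph{ICML}, 2020.

\bibitem{h-95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69(2):217--232, 1995.

\bibitem{hsm-11} Z.~Hussain, J.~Shawe-Taylor, and M.~Marchand. A note on improved loss bounds for multiple kernel learning. arXiv preprint, 2011.

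\bibitem{jp-83} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 11(1):286--295, 1983.

\bibitem{ky-15} P.~Klein and N.~E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM Journal on Computing}, 44(4):1154--1172, 2015.

\bibitem{lst-02} J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. In \emph{NIPS}, 2002.

\bibitem{ls-25} K.~G. Larsen and N.~Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

\bibitem{ld-14} Y.~Lei and L.~Ding. Refined Rademacher chaos complexity bounds with applications to the multikernel learning problem. \emph{Neural Computation}, 26(4):739--760, 2014.

\bibitem{lrs-15} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.

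\bibitem{mz-03} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research}, 4:839--860, 2003.

\bibitem{pbd-15} A.~Pentina and S.~Ben-David. Multi-task and lifelong learning of kernels. In \emph{ALT}, 2015. arXiv:1602.06531.

\bibitem{rv-13} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18(82):1--9, 2013.

\bibitem{sbd-06} N.~Srebro and S.~Ben-David. Learning bounds for support vector machines with learned kernels. In \emph{COLT}, pages 169--183, 2006.

\bibitem{s-56} S.~Stein. The symmetry function in a convex body. \emph{Pacific Journal of Mathematics}, 6:145--148, 1956.

\bibitem{v-18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{yc-10} Y.~Ying and C.~Campbell. Rademacher chaos complexities for learning the kernel problem. \emph{Neural Computation}, 22(11):2858--2886, 2010.

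\end{thebibliography}

\end{document}
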